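\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}

\begin{document}

\title{Order dimension and the number of step-linear functions representing a compatible preference relation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider partial preferences, that is, asymmetric and transitive relations, which are compatible with the algebraic operations of a real vector space. Gorokhovik proved that every such preference is represented by a family of step-linear functions. The size of his family is controlled only by the size of the space. We prove that it can be controlled by the order alone: if a compatible partial preference is the intersection of $\kappa$ weak preferences, where $\kappa$ is infinite, then it is represented by at most $2^\kappa$ step-linear functions. The weak preferences need not be related in any way to the vector operations, the dimension of the space is arbitrary, and no continuity or interiority is assumed. In particular, an ordered vector space of Dushnik--Miller dimension at most $\kappa$ embeds linearly in a product of $2^\kappa$ totally ordered vector spaces. The estimate is sharp. It is attained for every singular strong limit cardinal $\kappa$ and, under the generalized continuum hypothesis, for every infinite $\kappa$. We also construct a compatible preference which is represented by countably many real-valued utility functions but by no countable family of step-linear functions.
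\end{abstract}

\section{Introduction}

In vector optimization and in decision theory an incomplete preference is usually described by a family of criteria: one alternative is preferred to another when all criteria agree on this. If the alternatives are vectors and the preference is compatible with addition and with multiplication by positive numbers, one would like the criteria to be compatible too. Linear functions do not suffice for this purpose, and criteria of lexicographic type have to be used.

The lexicographic description of totally ordered vector spaces goes back to Hausner and Wendel \cite{HW} and Klee \cite{Klee}. Gorokhovik \cite[Theorems 5.5 and 6.4]{Gor23} proved that a compatible weak preference on an arbitrary real vector space $Y$ is represented by one step-linear function, and that a compatible partial preference is represented by a family of such functions. The second statement is an analytical counterpart of the Dushnik--Miller theorem \cite{DM}. Related descriptions of convex cones and of faces of convex sets were obtained later in \cite{Gor24,Gor25,Scott}. For representations of incomplete preferences over lotteries see \cite{HOR,MMT}.

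The family in \cite{Gor23} consists of all step-linear functions which agree with the preference. By keeping one function for each nonpositive vector it can be reduced to at most $|Y|$ functions, but this estimate takes no account of the preference. The natural measure of the complexity of a preference is its order dimension, the least number of complete rankings whose intersection it is. These rankings may ignore the algebraic structure entirely; for ordered groups, realizers that are not translation invariant appear in the work of Pouzet and Zaguia \cite{PZ} and Ok \cite{Ok}. How many more criteria are needed if they are required to be compatible?

Our aim is to show that the price is at most one exponential, and that this price may have to be paid. Let $d(\prec)$ be the least number of arbitrary weak preferences with intersection $\prec$, and let $s(\prec)$ be the least number of step-linear functions representing $\prec$. We prove that
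\begin{equation}\label{main}
d(\prec)\le s(\prec)\le 2^{d(\prec)}
\end{equation}
for every compatible partial preference with infinite $d(\prec)$. If the given weak preferences have real-valued utility functions, the upper estimate follows by counting the alternatives. In general no such argument is available: a finite product of lexicographically ordered spaces has finite order dimension and may have arbitrarily large cardinality. To our knowledge, it was not known whether an infinite value of $d(\prec)$ imposes any bound on $s(\prec)$.

Geometrically, we pass from a partition of the complement of a convex cone into classes which are well behaved on pairs to a covering of this complement by convex sets. For general sets no such passage is possible. Cibulka et al.\ \cite{Cib} found subsets of $\R^5$ whose invisibility graph is two-colourable and which need arbitrarily many convex sets to be covered. A positive result in a related direction is due to Banakh and Hetman \cite{BH}, who characterized polyhedrality of closed convex sets in complete linear metric spaces by a condition on pairs of outside points. The closest predecessor of \eqref{main} is the classical fact that a Boolean algebra whose nonzero elements split into $\kappa$ linked families has at most $2^\kappa$ elements (see \cite[Section 514]{Fremlin}). We borrow from its proof the idea of labelling an element by the set of colours of its extensions. That proof uses the existence of a common extension of two compatible elements. This fails in an ordered vector space, and most of our work consists in finding substitutes for it.

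Section 2 fixes the terminology and states the known results that we use.

In Section 3 we turn a family of $\kappa$ weak preferences into a colouring of the nonpositive vectors. With its help we choose $2^\kappa$ step-linear functions such that, in the cone where all of them are positive, the positivity of a combination with positive coefficients does not depend on the coefficients.

In Section 4 we remove the remaining nonpositive vectors from this cone and obtain the main result, Theorem \ref{thmain}. It holds for intersections of arbitrary Ferrers relations, in particular of interval orders.

Section 5 contains the examples which show that the estimate is sharp.

\section{Preliminaries}

We work in ZFC. Throughout, $\kappa$ is an infinite cardinal and $\R_+=[0,\infty)$.

\subsection{Preference relations}

Our terminology follows \cite{Gor23}. A \emph{partial preference} on a set $Y$ is an asymmetric and transitive relation $\prec$. We write $y\sim z$ when $y$ and $z$ have the same predecessors and the same successors. A \emph{weak preference} is a partial preference which is negatively transitive: if $y\prec z$, then for every $x$ either $y\prec x$ or $x\prec z$.

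A binary relation $R$ is a \emph{Ferrers relation} if
\begin{equation}\label{ferrers}
yRz\ \text{ and }\ y'Rz'\quad\Longrightarrow\quad yRz'\ \text{ or }\ y'Rz.
\end{equation}
Every weak preference has this property. Indeed, if $y\prec z$, $y'\prec z'$ and $y\not\prec z'$, then $z'\prec z$, and hence $y'\prec z$. The partial preferences satisfying \eqref{ferrers} are the interval orders.

\subsection{Compatible preferences and step-linear functions}

Let $Y$ be a real vector space. By a \emph{convex cone} we mean a subset of $Y$ closed under addition and under multiplication by positive numbers; it need not contain $0$. A partial preference $\prec$ on $Y$ is \emph{compatible} if it is invariant under translations and under multiplication by positive numbers. Then $P:=\{y\mid 0\prec y\}$ is a convex cone, $0\notin P$, and $y\prec z$ means that $z-y\in P$. Moreover \cite[Section 2.2]{Gor23}, $y\sim z$ means that $z-y$ belongs to the subspace
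\[
L:=\{h\in Y\mid p+th\in P\text{ for all }p\in P,\ t\in\R\}.
\]
The empty preference is represented by the zero function, so we assume that $P\ne\varnothing$. We put $K:=P\cup\{0\}$ and write $y\le z$ when $z-y\in K$. The following implication will be used constantly:
\begin{equation}\label{down}
y\le z,\ z\notin P\quad\Longrightarrow\quad y\notin P.
\end{equation}

For each subspace $Z\subset Y$ we fix a convex cone $H_Z$ such that $Y$ is the disjoint union of $H_Z$, $Z$ and $-H_Z$. One may take the vectors whose first nonzero coordinate in a linearly ordered basis of $Y/Z$ is positive.

A \emph{cortege} is a linearly ordered family $\mathcal F$ of linear functions on $Y$ with two properties. First, for each $y$ the set $\{\phi\in\mathcal F\mid\phi(y)\ne0\}$ is empty or has a least element $\phi_y$. Second, every member of $\mathcal F$ occurs as some $\phi_y$. The associated \emph{step-linear function} $u$ takes the value $\phi_y(y)$ if $\phi_y$ is defined, and the value $0$ otherwise. By \cite[Proposition 5.4]{Gor23}, $u(ty)=tu(y)$ for all real $t$, and
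\begin{equation}\label{step}
u(z)=0\ \Longrightarrow\ u(y+z)=u(y),\qquad u(y)>0,\ u(z)>0\ \Longrightarrow\ u(y+z)>0.
\end{equation}
Thus both $\{u>0\}$ and $\{u\le0\}$ are convex cones.

\begin{definition}
A family $\U$ of step-linear functions \emph{represents} $\prec$ if for all $y,z\in Y$
\begin{align}
y\prec z&\iff u(z-y)>0\ \text{ for all }u\in\U,\label{rep1}\\
y\sim z&\iff u(z-y)=0\ \text{ for all }u\in\U.\label{rep2}
\end{align}
The least cardinality of such a family is denoted by $s(\prec)$. The least cardinality of a family of weak preferences on the set $Y$ with intersection $\prec$ is denoted by $d(\prec)$.
\end{definition}

Let $\U_\prec$ be the family of all step-linear functions which are positive on $P$ and vanish on $L$. Theorem 6.4 of \cite{Gor23} says that $\U_\prec$ represents $\prec$. Each inequality $u(z-y)>0$ defines a weak preference, so $d(\prec)\le s(\prec)$.

We need the following separation theorem.

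\begin{theorem}[{\cite{Gor21}; see also \cite[Theorem 6.2]{Gor23}}]\label{sep}
If $K_1$ and $K_2$ are disjoint convex cones in $Y$ and $0\notin K_1$, then some step-linear function is positive on $K_1$ and nonpositive on $K_2$.
\end{theorem}

Call a set $A\subset Y$ \emph{free} if $t_1a_1+\dots+t_ma_m\notin P$ whenever $a_i\in A$ and $t_i>0$. For $\U\subset\U_\prec$ put
\[
E(\U):=\{y\in Y\mid u(y)>0\text{ for all }u\in\U\}.
\]
This is a convex cone containing $P$, so $E(\U)+K\subset E(\U)$.

\begin{lemma}\label{free}
If $W\subset Y$ is a union of at most $2^\kappa$ free sets, then $E(\U)\cap W=\varnothing$ for some $\U\subset\U_\prec$ with $|\U|\le2^\kappa$.
\end{lemma}

\begin{proof}
Let $A$ be free, and let $K_2$ consist of the finite sums $h+\sum t_ia_i$ with $h\in L$, $a_i\in A$ and $t_i\ge0$. Since $P+L=P$ and $0\notin P$, the convex cone $K_2$ is disjoint from $P$. Theorem \ref{sep} gives a step-linear function $u$ which is positive on $P$ and nonpositive on $A\cup L$. By homogeneity $u$ vanishes on $L$. Choose one such function for each of the given free sets.
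\end{proof}

\section{Colourings of the complement of a positive cone}

\begin{definition}
A \emph{$\kappa$-colouring} for $P$ is a map $\chi:Y\setminus P\to\kappa$ such that
\begin{equation}\label{col}
\chi(a)=\chi(b)\quad\Longrightarrow\quad a+b\notin P.
\end{equation}
\end{definition}

\begin{proposition}\label{exists}
If a compatible partial preference $\prec$ is the intersection of at most $\kappa$ Ferrers relations on $Y$, then there is a $\kappa$-colouring for $P$.
\end{proposition}

\begin{proof}
Let $R_i$, $i<\kappa$, be the relations, listed with repetitions if necessary. If $a\notin P$, then $-a\not\prec a$, and we let $\chi(a)$ be an index $i$ for which $(-a)R_i\,a$ fails. Suppose that $\chi(a)=\chi(b)=i$ and $a+b\in P$. Then $(-a)R_i\,b$ and $(-b)R_i\,a$. By \eqref{ferrers}, either $(-a)R_i\,a$ or $(-b)R_i\,b$, contrary to the choice of $i$.
\end{proof}

For the rest of this section we fix a $\kappa$-colouring $\chi$. Its colour classes need not be free, because \eqref{col} concerns only sums of two vectors with equal coefficients. For $a\notin P$ put
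\[
S(a):=\{\chi(v)\mid v\ge a,\ v\notin P\}\subset\kappa .
\]

\begin{lemma}\label{label}
Let $a,b\notin P$ and $S(a)=S(b)$. If $v\ge a$ and $v\notin P$, then $v+b\notin P$.
\end{lemma}

\begin{proof}
There is $v'\ge b$ with $v'\notin P$ and $\chi(v')=\chi(v)$. Then $v+b\le v+v'\notin P$, and \eqref{down} applies.
\end{proof}

We first treat the vectors from which $P$ is reached in some positive direction, but not immediately.

\begin{proposition}\label{first}
The set
\[
W_1:=\{w\in Y\mid w+c\notin P\text{ and }w+tc\in P\text{ for some }c\in P,\ t>1\}
\]
is a union of at most $2^\kappa$ free sets.
\end{proposition}

\begin{proof}
For each $w\in W_1$ choose $c$ as in the definition, and multiply it by the number $\inf\{t\mid w+tc\in P\}\in[1,\infty)$. For the new vector $c\in P$ and for $z:=w+c$ we have
\begin{equation}\label{thr}
z+\varepsilon c\in P\quad\text{and}\quad z-\varepsilon c\notin P\qquad\text{for all }\varepsilon>0.
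\end{equation}
Label $w$ by the sequence $(S(z-c/n))_{n\ge1}$. There are at most $(2^\kappa)^{\aleph_0}=2^\kappa$ labels. Let $w_1,\dots,w_m$ have the same label, and let $z_i,c_i$ be the vectors chosen for $w_i$. We have to show that no combination of the $w_i$ with positive coefficients belongs to $P$.

Call a pair $(Q,j)$ \emph{admissible} if $Q$ is a convex cone containing $-K$ and $z_j$, and the following conditions hold:
\begin{itemize}
\item[(a)] $q-sc_j\notin P$ for all $q\in Q$ and $s>0$;
\item[(b)] for all $q\in Q$ and $\delta>0$ there is $k\in K$ such that $q\le k$ and $k-\delta c_j\in Q$.
\end{itemize}
The pair $(\R_+z_1-K,\,1)$ is admissible by \eqref{thr}; for $q\le tz_1$ take $k=tz_1+\delta c_1$ in (b).

Every admissible pair also satisfies
\begin{itemize}
\item[(c)] $q-sc_j+z_l-s'c_l\notin P$ for all $q\in Q$, $s,s'>0$ and $l\in\{1,\dots,m\}$.
\end{itemize}
To see this, take $\varepsilon=1/n\le\min\{s/2,s'\}$ and apply (b) with $\delta=\varepsilon/2$. For the resulting $k$ put $v:=z_j-\varepsilon c_j+k$. Then $v\ge z_j-\varepsilon c_j$. Also $v\in Q-(\varepsilon/2)c_j$, so $v\notin P$ by (a). Since $S(z_j-\varepsilon c_j)=S(z_l-\varepsilon c_l)$, Lemma \ref{label} gives $v+z_l-\varepsilon c_l\notin P$. Finally,
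\[
v-(q-sc_j)=\bigl(z_j+(s-\varepsilon)c_j\bigr)+(k-q)\in K
\]
and $z_l-s'c_l\le z_l-\varepsilon c_l$, so (c) follows from \eqref{down}.

We claim that for each admissible pair $(Q,j)$ and each $l$ there is an admissible pair $(Q',j')$ with $Q'\supset Q\cup\{z_l\}$. There are two cases.

\emph{Case 1: $q+tc_l-c_j\notin P$ for all $q\in Q$ and $t\ge0$.} Put $Q_1:=Q+\R_+c_l$. The pair $(Q_1,j)$ is admissible: (a) follows from the assumption by scaling, and if $k$ serves for $q$ in (b), then $k+tc_l$ serves for $q+tc_l$. Now put $Q':=Q_1+\R_+z_l$. For $q\in Q_1$ and $s>0$, property (c) of $(Q_1,j)$ gives
\[
q+z_l-sc_j=(q+c_l)-sc_j+z_l-c_l\notin P.
\]
Together with scaling and (a) for $(Q_1,j)$, this proves (a) for $(Q',j)$. If $k$ serves for $q\in Q_1$ in (b), then $k+t(z_l+c_l)$ serves for $q+tz_l$. Thus $(Q',j)$ is admissible.

\emph{Case 2: $q_0+\tau c_l-c_j\in P$ for some $q_0\in Q$ and $\tau\ge0$.} By (a) we have $\tau>0$. The vector $r:=c_j-\tau c_l$ belongs to $q_0-P\subset Q$, and
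\begin{equation}\label{swap}
-c_l=\tau^{-1}(r-c_j).
\end{equation}
Put $Q':=Q+\R_+z_l$. We show that $(Q',l)$ is admissible. Let $q\in Q$ and $s>0$. By \eqref{swap} and (a), $q-sc_l\notin P$. By \eqref{swap} and (c),
\[
q+z_l-sc_l=\Bigl(q+\frac{s}{2\tau}r\Bigr)-\frac{s}{2\tau}c_j+z_l-\frac s2c_l\notin P .
\]
After scaling, these two facts give (a) for $(Q',l)$. To verify (b), let $q\in Q$, $t\ge0$ and $\delta>0$. Choose $k\in K$ with $q\le k$ and $k-\frac{\delta}{2\tau}c_j\in Q$. The vector $k':=k+tz_l+\frac\delta2c_l$ belongs to $K$ by \eqref{thr}, it satisfies $q+tz_l\le k'$, and
\[
k'-\delta c_l=\Bigl(k-\frac{\delta}{2\tau}c_j\Bigr)+\frac{\delta}{2\tau}r+tz_l\in Q'.
\]
The claim is proved.

Applying the claim for $l=2,\dots,m$, we get an admissible pair $(Q,j)$ with $z_1,\dots,z_m\in Q$. Since $-K\subset Q$, for all $t_i>0$ we have
\[
\sum_it_iw_i=\sum_it_i(z_i-c_i)\in Q-t_jc_j .
\]
By (a), this vector is not in $P$.
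\end{proof}

By Lemma \ref{free} we can fix $\U_1\subset\U_\prec$ with $|\U_1|\le2^\kappa$ such that $E_1:=E(\U_1)$ is disjoint from $W_1$. Then
\begin{equation}\label{A1}
y\in E_1,\ c\in P,\ y+c\in P\quad\Longrightarrow\quad y+tc\in P\ \text{ for all }t>0 .
\end{equation}
Indeed, $y+tc\notin P$ is possible only for $t<1$, and in that case $y\in W_1$.

The cone $E_1$ may still contain vectors lying on opposite sides of the linear hull of a face of $P$. The next proposition deals with them.

\begin{proposition}\label{second}
The set
\[
W_2:=\{x\in E_1\mid x+y\in P\text{ and }2x+y\notin P\text{ for some }y\in E_1\}
\]
is a union of at most $2^\kappa$ free sets.
\end{proposition}

\begin{proof}
For each $x\in W_2$ choose $y$ as in the definition, and put $c:=x+y$ and $w:=x+c$. Then
\begin{equation}\label{wyc}
w\in E_1\setminus P,\qquad c\in P,\qquad w-c\in E_1,\qquad y=2c-w\in E_1 .
\end{equation}
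Let $W$ be the set of vectors $w$ so obtained. Since $x\le w$, by \eqref{down} it suffices to split $W$ into at most $2^\kappa$ free sets.

\emph{Step 1.} Fix $w\in W$ together with $c,y$ as in \eqref{wyc}. Call a convex cone $J$ with $0\in J\subset K$ \emph{$w$-null} if $(w+J)\cap P=\varnothing$. Every maximal $w$-null cone $J$ has the following properties:
\begin{itemize}
\item[(i)] if $k\in K$, $j\in J$ and $k\le j$, then $k\in J$;
\item[(ii)] $c\in J$ and $w\notin J-J$;
\item[(iii)] $w+\varepsilon k\in P-J$ and $-w+\varepsilon k\in P-J$ for all $k\in K\setminus J$ and $\varepsilon>0$.
\end{itemize}
Under the assumptions of (i), the cone $J+\R_+k$ is $w$-null by \eqref{down}, so (i) follows from maximality.

If $k\in K\setminus J$, maximality gives $j\in J$ and $t>0$ with $w+j+tk\in P$. Applying \eqref{A1} to $w+j\in E_1$, we obtain
\begin{equation}\label{eps}
w+j+\varepsilon k\in P\quad\text{for all }\varepsilon>0 .
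\end{equation}
If $c$ were not in $J$, this would give $(w-c+j)+2c\in P$ for some $j\in J$. Since $w-c+j\in E_1$, we would get $w+j\in P$ from \eqref{A1}, which is impossible. So $c\in J$. If $w=j_1-j_2$ with $j_1,j_2\in J$, then $w+(j_2+c)\in P$, which is also impossible. This proves (ii).

The first half of (iii) is \eqref{eps}. For the second half put $p:=w+j+\varepsilon k\in P$. Then $y+p=2c+j+\varepsilon k\in P$, so $y+p/2\in P$ by \eqref{A1}. Hence
\[
-w+\varepsilon k+(4c+j)=2y+p\in P,
\]
and $4c+j\in J$ by (ii).

\emph{Step 2.} We now choose maximal $w$-null cones for all $w\in W$ by a common rule. Fix an enumeration $(k_\alpha)_{\alpha<\rho}$ of $K$ by ordinals. Put $J_0(w):=\{0\}$, and take unions at limit ordinals. If $J_\alpha(w)+\R_+k_\alpha$ is $w$-null, let $J_{\alpha+1}(w)$ be this cone and put $\sigma_w(\alpha):=1$. Otherwise put $J_{\alpha+1}(w):=J_\alpha(w)$ and $\sigma_w(\alpha):=0$. The cone $J(w):=J_\rho(w)$ is $w$-null. It is maximal, because a vector rejected at some stage cannot be added to any larger cone. Put $Z(w):=J(w)-J(w)$.

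The sequences $\sigma_w\in\{0,1\}^\rho$ are linearly ordered lexicographically. We claim that for $w,w'\in W$
\begin{equation}\label{absorb}
S(w')=S(w),\ \sigma_{w'}<\sigma_w\quad\Longrightarrow\quad w'\in Z(w).
\end{equation}
Let $\alpha$ be the first place where the two sequences differ. Then $J_\alpha(w)=J_\alpha(w')$, and the cone $J_\alpha(w)+\R_+k_\alpha\subset J(w)$ is not $w'$-null. So $k:=w'+j\in P$ for some $j\in J(w)$. If $k\notin J(w)$, then by (iii) there is $j_1\in J(w)$ with
\[
(w+j+j_1)+w'=w+k+j_1\in P.
\]
This contradicts Lemma \ref{label}, because $w\le w+j+j_1\notin P$. Hence $k\in J(w)$, and \eqref{absorb} follows.

\emph{Step 3.} By (ii), each $w\in W$ lies in exactly one of the cones $\pm H_{Z(w)}$. Label $w$ by the corresponding sign and by the set $S(w)$. There are at most $2^\kappa$ labels. Suppose that $w_1,\dots,w_m$ have the same label and that $k:=\sum_it_iw_i\in P$ with all $t_i>0$.

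Let $I$ be the set of indices for which $\sigma_{w_i}$ is greatest. The vectors $w_i$, $i\in I$, have a common cone $J=J(w_i)$. Put $Z:=J-J$ and $h:=\sum_{i\in I}t_iw_i$. Since the signs agree, $h\notin Z$. By \eqref{absorb}, $h-k\in Z$. Consequently $k\notin J$. Applying (iii) to each $w_i$, $i\in I$, with $\varepsilon=(2\sum_{i\in I}t_i)^{-1}$, we get $-h+k/2\in P-J$. Adding $h-k$ gives $-k/2\in P+Z$. Therefore $k\in Z-P\subset J-K$, and $k\in J$ by (i). This contradiction shows that the vectors with a given label form a free set.
\end{proof}

\begin{theorem}\label{reduction}
If there is a $\kappa$-colouring for $P$, then there is a family $\U_0\subset\U_\prec$ with $|\U_0|\le2^\kappa$ such that, for all $x_1,\dots,x_m\in E(\U_0)$ and all $t_1,\dots,t_m>0$,
\begin{equation}\label{A2}
x_1+\dots+x_m\in P\iff t_1x_1+\dots+t_mx_m\in P .
\end{equation}
\end{theorem}

\begin{proof}
By Proposition \ref{second} and Lemma \ref{free}, we can enlarge $\U_1$ to a family $\U_0\subset\U_\prec$ of cardinality at most $2^\kappa$ such that $E:=E(\U_0)\subset E_1$ is disjoint from $W_2$.

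Let $x,y\in E$ and $c:=x+y\in P$. Since $x,y\notin W_2$, both $x+c$ and $y+c$ belong to $P$. By \eqref{A1}, so do $x+\lambda c$ and $y+\lambda c$ for all $\lambda>0$. For $s,t>0$ the vector $sx+ty$ is a positive multiple of $c$ or of one of these vectors, so $sx+ty\in P$. This proves the implication from left to right for $m=2$. Since $E$ is a convex cone, it allows us to change any one coefficient in a positive combination of elements of $E$ without leaving $P$. Changing the coefficients one at a time, we obtain both implications in \eqref{A2}.
\end{proof}

\section{Representation by small families of step-linear functions}

\begin{proposition}\label{third}
Let $\chi$ be a $\kappa$-colouring for $P$, and let $E\supset P$ be a convex cone whose elements satisfy \eqref{A2}. Then $E\setminus P$ is a union of at most $2^\kappa$ free sets.
\end{proposition}

\begin{proof}
Call $v$ a \emph{tight extension} of $w\in E\setminus P$ if $v-w\in E\cup\{0\}$ and
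\[
p\in P,\ w+p\in P\quad\Longrightarrow\quad v+p\in P .
\]
Label $w$ by the set
\[
T(w):=\{\chi(v)\mid v\text{ is a tight extension of }w,\ v\notin P\}\subset\kappa .
\]
These labels satisfy the following analogue of Lemma \ref{label}.
\begin{itemize}
\item[$(*)$] If $T(w)=T(w')$ and $v\notin P$ is a tight extension of $w$, then $v+w'\notin P$.
\end{itemize}
Indeed, $w'$ has a tight extension $v'=w'+g\notin P$, where $g\in E\cup\{0\}$, with $\chi(v')=\chi(v)$. Suppose that $p:=v+w'\in P$. By \eqref{A2}, $w'+p=v+2w'\in P$. Since $v'$ is tight, $v'+p=(v+g)+2w'\in P$. Using \eqref{A2} again, we get $v+v'=(v+g)+w'\in P$, contrary to \eqref{col}.

Now let $w_1,\dots,w_m\in E\setminus P$ have the same label. For $k\in K$ put
\[
I(k):=\{i\mid w_i+k\notin P\}.
\]
Then $I(0)=\{1,\dots,m\}$, and $I(k+p)\subset I(k)$ for $p\in P$. Choose $k\in K$ such that $I(k)$ is nonempty and has the least possible number of elements. After renumbering, $1\in I(k)$.

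We show that each of the vectors
\[
v_r:=k+w_1+\dots+w_r,\qquad r=1,\dots,m,
\]
is a tight extension of $w_1$. Clearly $v_r-w_1\in E\cup\{0\}$. Let $p\in P$ and $w_1+p\in P$. Then $1\notin I(k+p)$, so $I(k+p)$ is a proper subset of $I(k)$ and is therefore empty. Thus $w_i+k+p\in P$ for every $i$. Summing over $i\le r$ gives $w_1+\dots+w_r+r(k+p)\in P$, and $v_r+p\in P$ by \eqref{A2}.

We have $v_1\notin P$. By $(*)$, if $v_r\notin P$ and $r<m$, then $v_{r+1}=v_r+w_{r+1}\notin P$. Hence $v_m\notin P$, and $w_1+\dots+w_m\notin P$ by \eqref{down}. By \eqref{A2}, the same is true with arbitrary positive coefficients. So the vectors with a given label form a free set.
\end{proof}

\begin{theorem}\label{thmain}
Let $\prec$ be a compatible partial preference on a real vector space $Y$, and let $\kappa$ be an infinite cardinal. Suppose that $\prec$ is the intersection of at most $\kappa$ Ferrers relations on the set $Y$, for instance, of at most $\kappa$ weak preferences, not necessarily compatible. Then there is a family $\U$ of at most $2^\kappa$ step-linear functions such that
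\begin{align*}
y\prec z&\iff u(z-y)>0\ \text{ for all }u\in\U,\\
y\sim z&\iff u(z-y)=0\ \text{ for all }u\in\U.
\end{align*}
In particular, $d(\prec)\le s(\prec)\le2^{d(\prec)}$ whenever $d(\prec)$ is infinite.
\end{theorem}

\begin{proof}
Proposition \ref{exists} provides a $\kappa$-colouring for $P$. Let $\U_0$ be the family from Theorem \ref{reduction}. By Proposition \ref{third} and Lemma \ref{free}, there is $\U'\subset\U_\prec$ with $|\U'|\le2^\kappa$ such that $E(\U')$ is disjoint from $E(\U_0)\setminus P$. For $\U:=\U_0\cup\U'$ we have $|\U|\le2^\kappa$ and $E(\U)=P$, which is \eqref{rep1}.

All members of $\U$ vanish on $L$. Conversely, let $u(h)=0$ for all $u\in\U$. By homogeneity and \eqref{step}, $u(p+th)=u(p)>0$ for all $u\in\U$, $p\in P$ and $t\in\R$. Hence $p+th\in P$, that is, $h\in L$. This proves \eqref{rep2}.
\end{proof}

\begin{corollary}\label{linear}
Let $\kappa$ be infinite. If a compatible partial preference on $Y$ is the intersection of at most $\kappa$ strict linear orders, then it is the intersection of at most $2^\kappa$ compatible strict linear orders. Consequently, $(Y,\le)$ is linearly order isomorphic to a subspace of a product of at most $2^\kappa$ totally ordered vector spaces.
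\end{corollary}

\begin{proof}
Take $\U$ from Theorem \ref{thmain} and put $H:=H_{\{0\}}$. For $u\in\U$, by \eqref{step}, the two sets
\[
\{u>0\}\cup\bigl(\{u=0\}\cap H\bigr),\qquad \{u>0\}\cup\bigl(\{u=0\}\cap(-H)\bigr)
\]
are the positive cones of compatible strict linear orders. Their intersection is $\{u>0\}$, so the intersection of all these cones is $P$. The required embedding is the diagonal map.
\end{proof}

\section{Sharpness of the estimate}

The construction below combines two known devices. Trees without triple splitting are a standard source of families that are linked but not centred; coverings by such trees were studied by Newelski and Ros{\l}anowski \cite{NR}. The max--min function of a linked family of sets is familiar from the theory of superextensions (see \cite{vdV}).

Let $A$ be a set with at least three elements and let $\theta$ be an infinite cardinal. We call the elements of $A^{<\theta}$ \emph{nodes} and the elements of $A^\theta$ \emph{branches}. The restriction of a branch $b$ to an ordinal $\alpha$ is denoted by $b|\alpha$. Let $\Omega$ be the set of all maps $x$ which assign to each node a two-element subset of $A$. For $x\in\Omega$ and $F\subset A^\theta$ put
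\[
[x]:=\{b\in A^\theta\mid b(\alpha)\in x(b|\alpha)\text{ for all }\alpha<\theta\},\qquad
X_F:=\{x\in\Omega\mid F\subset[x]\}.
\]
Each set $[x]$ has $2^\theta$ elements. Call $F$ \emph{binary} if $X_F\ne\varnothing$. This means that the branches of $F$ leave each node in at most two directions. In particular, a set is binary if all its finite subsets are.

Let $Y$ be the vector space of functions $y:\Omega\to\R$ for which there is a finite set $G\subset A^\theta$ such that $y(x)$ depends only on $G\cap[x]$. Each such function takes finitely many values. Define a compatible partial preference on $Y$ by
\begin{equation}\label{exdef}
y\prec z\iff y(x)<z(x)\ \text{ for all }x\in\Omega .
\end{equation}
Its positive cone is algebraically open, so its internal structure is elementary in the sense of \cite[Section 3]{Gor23}.

\begin{proposition}\label{upper}
If $|A^{<\theta}|\le\kappa$, then there is a family of at most $\kappa$ functions $f_\tau:Y\to\R$ such that
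\[
y\prec z\iff f_\tau(y)<f_\tau(z)\ \text{ for all }\tau .
\]
In particular, $d(\prec)\le\kappa$.
\end{proposition}

\begin{proof}
For a finite binary set $F$, let $\delta<\theta$ be the least ordinal such that the nodes $b|\delta$, $b\in F$, are distinct. Call the set of these nodes the \emph{type} of $F$. There are at most $\kappa$ types.

If $F$ and $F'$ have the same type, then $F\cup F'$ is binary. Indeed, at nodes of length less than $\delta$ the two sets use the same directions, and every other node lies on at most one branch of each of them. Thus $X_F\cap X_{F'}\ne\varnothing$.

For each type $\tau$ put
\[
f_\tau(y):=\max_{F\text{ of type }\tau}\ \min_{x\in X_F}y(x).
\]
The extrema are attained, so $y\prec z$ implies $f_\tau(y)<f_\tau(z)$ for all $\tau$.

Now let $y\not\prec z$. Choose $x\in\Omega$ with $z(x)\le y(x)$, and a finite set $G$ which serves for both $y$ and $z$ in the definition of $Y$. For each $b\in G\setminus[x]$ let $\alpha$ be the least ordinal with $b(\alpha)\notin x(b|\alpha)$. Choose two branches in $[x]$ which pass through $b|\alpha$ and leave it in the two directions belonging to $x(b|\alpha)$. No binary set contains both of these branches and $b$. Let $F$ consist of all the chosen branches and the elements of $G\cap[x]$. Then $F\subset[x]$ is finite and binary, and $G\cap[x']=G\cap[x]$ for every $x'\in X_F$. Hence $y$ and $z$ are constant on $X_F$, with values $y(x)$ and $z(x)$.

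Let $\tau$ be the type of $F$. Then $f_\tau(y)\ge y(x)$. Since $X_{F'}$ meets $X_F$ for every $F'$ of type $\tau$, we also have $f_\tau(z)\le z(x)$. Thus $f_\tau(z)\le f_\tau(y)$.
\end{proof}

\begin{proposition}\label{lower}
For the preference \eqref{exdef}, the set $A^\theta$ can be covered by at most $s(\prec)$ sets of the form $[x]$.
\end{proposition}

\begin{proof}
For a branch $b$ let $w_b\in Y$ be the indicator function of $\Omega\setminus X_{\{b\}}$. For a finite nonempty set $F$ of branches, the sum $\sum_{b\in F}w_b$ belongs to $P$ exactly when $X_F=\varnothing$. In particular, $w_b\notin P$.

Let $\U$ represent $\prec$. The sets $B_u:=\{b\mid u(w_b)\le0\}$, $u\in\U$, cover $A^\theta$. Since $\{u\le0\}$ is a convex cone disjoint from $P$, every finite subset of $B_u$ is binary. So $B_u$ is binary, that is, $B_u\subset[x]$ for some $x\in\Omega$.
\end{proof}

\begin{theorem}\label{sharp}
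Let $\kappa$ be an infinite cardinal.
\begin{itemize}
\item[(i)] If $\kappa$ is a singular strong limit cardinal, then there is a compatible partial preference with $d(\prec)\le\kappa$ and $s(\prec)=2^\kappa$.
\item[(ii)] If $2^{<\kappa}=\kappa$, then there is a compatible partial preference with $d(\prec)\le\kappa<s(\prec)$.
\end{itemize}
In both cases the positive cone can be taken algebraically open. Under the generalized continuum hypothesis, the bound $2^\kappa$ of Theorem \ref{thmain} is attained for every infinite $\kappa$.
\end{theorem}

\begin{proof}
(i) Take $A=\kappa$ and $\theta=\operatorname{cf}\kappa$. By standard cardinal arithmetic \cite[Chapter 5]{Jech}, $|A^{<\theta}|=\kappa$ and $|A^\theta|=\kappa^{\operatorname{cf}\kappa}=2^\kappa$. Each set $[x]$ has only $2^\theta<\kappa$ elements. Propositions \ref{upper} and \ref{lower} give $d(\prec)\le\kappa$ and $s(\prec)\ge2^\kappa$, and Theorem \ref{thmain} gives $s(\prec)\le2^\kappa$.

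(ii) Take $A=\{0,1,2\}$ and $\theta=\kappa$. Then $|A^{<\theta}|=\kappa$, so $d(\prec)\le\kappa$. Given any $x_\alpha\in\Omega$, $\alpha<\kappa$, define a branch $b$ recursively by the condition $b(\alpha)\notin x_\alpha(b|\alpha)$. It belongs to none of the sets $[x_\alpha]$. By Proposition \ref{lower}, $s(\prec)>\kappa$.

Under the generalized continuum hypothesis, $2^{<\kappa}=\kappa$ and $2^\kappa=\kappa^+$ for all infinite $\kappa$, so the last assertion follows from (ii).
\end{proof}

\begin{example}
Let $A=\{0,1,2\}$ and $\theta=\aleph_0$. By Proposition \ref{upper}, the preference \eqref{exdef} is represented by countably many real-valued utility functions. By the proof of Theorem \ref{sharp}(ii), no countable family of step-linear functions represents it. No hypothesis beyond ZFC is needed for this.

Here each set $[x]$ is closed and nowhere dense in the compact metrizable space $A^{\aleph_0}$. Under Martin's axiom this space is not a union of fewer than $2^{\aleph_0}$ such sets, and so $s(\prec)=2^{\aleph_0}$. Since Martin's axiom is consistent with $2^{\aleph_0}>\aleph_1$, the bound $2^\kappa$ cannot be replaced by $\kappa^+$ in ZFC. We do not know whether the equalities $d(\prec)=\aleph_0$ and $s(\prec)=2^{\aleph_0}$ can be realized without additional axioms.
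\end{example}

\begin{thebibliography}{99}

\bibitem{BH} T. Banakh, I. Hetman, A ``hidden'' characterization of polyhedral convex sets, arXiv:1106.2227.

\bibitem{Cib} J. Cibulka, M. Korbel\'a\v{r}, J. Kyn\v{c}l, V. M\'esz\'aros, R. Stola\v{r}, P. Valtr, On three measures of non-convexity, arXiv:1410.0407.

\bibitem{DM} B. Dushnik, E.\,W. Miller, Partially ordered sets, Amer. J. Math. 63 (1941), 600--610.

\bibitem{Fremlin} D.\,H. Fremlin, Measure Theory, Vol. 5: Set-theoretic Measure Theory, Torres Fremlin, 2008.

\bibitem{Gor21} V.\,V. Gorokhovik, Step-affine functions, halfspaces, and separation of convex sets with applications to convex optimization problems, Proc. Steklov Inst. Math. 313 (2021), Suppl. 1, S83--S99.

\bibitem{Gor23} V.\,V. Gorokhovik, Internal structure and analytical representation of compatible preference relations defined on infinite-dimensional real vector spaces, arXiv:2312.07714.

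\bibitem{Gor24} V.\,V. Gorokhovik, Infinite-dimensional convex cones: internal geometric structure and analytical representation, arXiv:2411.16209.

\bibitem{Gor25} V.\,V. Gorokhovik, Characterizations of faces of convex sets in infinite-dimensional vector spaces, arXiv:2506.08742.

\bibitem{HOR} K. Hara, E.\,A. Ok, G. Riella, Coalitional expected multi-utility theory, Econometrica 87 (2019), 933--980.

\bibitem{HW} M. Hausner, J.\,G. Wendel, Ordered vector spaces, Proc. Amer. Math. Soc. 3 (1952), 977--982.

\bibitem{Jech} T. Jech, Set Theory, 3rd ed., Springer, 2003.

\bibitem{Klee} V. Klee, The structure of semispaces, Math. Scand. 4 (1956), 54--64.

\bibitem{MMT} D. McCarthy, K. Mikkola, T. Thomas, Expected utility theory on mixture spaces without the completeness axiom, arXiv:2102.06898.

\bibitem{NR} L. Newelski, A. Ros{\l}anowski, The ideal determined by the unsymmetric game, Proc. Amer. Math. Soc. 117 (1993), 823--831.

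\bibitem{Ok} E.\,A. Ok, Finite-dimensional posets, arXiv:2612.07407.

\bibitem{PZ} M. Pouzet, I. Zaguia, Interval orders, semiorders and ordered groups, arXiv:1706.03276.

\bibitem{Scott} M.\,S. Scott, Convexity from order: a theory of faces and generalized separation, arXiv:2609.05775.

\bibitem{vdV} M. van de Vel, Theory of Convex Structures, North-Holland, 1993.

\end{thebibliography}

\end{document}
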